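# A Cube-Root Law for Decentralized Constrained Composite Optimization with Short Local Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex optimization in $\mathbb R^n$ over a known network with $m$ agents and diameter $D$. Each agent has a $\beta$-smooth cost, a nonsmooth cost, equality constraints and a box constraint. Primal-dual methods reach accuracy $\epsilon$ in $O(1/\epsilon)$ communication rounds, which is optimal among black-box methods. We study the case in which the nonsmooth cost and constraints of one agent can be written in $\rho$ messages, where a message holds at least one finite-precision vector. Suppose that a KKT point exists with primal size $R$ and dual size $G$, that $\beta\epsilon\le G^2$, and that $N=GR/\epsilon\ge2$. We give a randomized algorithm that uses

$$\mathcal T=D+D\sqrt{\beta R^2/\epsilon}+\min\{DN,\ (\rho D^2N^2)^{1/3},\ \rho m\}$$

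rounds, up to a factor $O(\log(nN))$. For fixed $\rho$, the exponent of $1/\epsilon$ thus falls from $1$ to $2/3$, uniformly in $m$. Conversely, on every network with a long bottleneck, there is a family of descriptions for which every randomized protocol needs $\Omega(\mathcal T)$ rounds, provided that $N$ and $n$ are large and messages have $o(n^2)$ bits. This lower bound uses no span assumption.

## 1. Introduction

In decentralized optimization, the agents of a network minimize a sum of private costs by exchanging messages with their neighbors. Communication is often the scarce resource, so a central question is how many rounds are needed.

For composite costs, proximal and primal-dual methods have sublinear rates of order $1/k$ [1,2]. Feng et al. [3] obtained such a rate with local equality and box constraints, and asked for acceleration. The existing theory suggests that none is possible. The bound $O(1/\epsilon)$ for nonsmooth problems [4,5] is matched by lower bounds, in which a network factor multiplies $1/\epsilon$ [5,6]. Similar products appear for smooth strongly convex costs [7] and for affine constraints [8]. The multi-round lower bounds in [5–7], however, restrict agents to spans of vectors produced by local oracles. The unrestricted bound in [6] covers one round.

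The test problem in [3] has a feature that this theory ignores. An agent holds a diagonal quadratic, a multiple of the $\ell_1$ norm, one equation and a box. Its entire problem is no longer than a few of the vectors that it sends in every iteration. Collecting all these problems is still too slow in a large network, but collecting some of them is cheap. We determine how much this can save.

Our contributions are the following.

1. For convex problems with a KKT point and short descriptions, we replace $DN$ by $(\rho D^2N^2)^{1/3}$ when the latter is smaller, at the cost of one logarithm (Theorem 1). This improves the dependence on both the accuracy and the diameter.
2. We prove a matching lower bound for arbitrary randomized protocols (Theorem 2). It holds on networks with a long bottleneck, in high dimension, for subquadratic messages and a worst-case family of descriptions. It is tight in $m$, $D$, $\rho$, $\beta$ and $\epsilon$ simultaneously, up to that logarithm.
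3. Under the same restrictions, the law holds for the standard Lipschitz, smooth and strongly convex classes (Corollary 1). For condition number $\kappa$, the term $(\rho D^2\kappa)^{1/3}$ competes with the classical $D\sqrt\kappa$.

The algorithm is assembled from known tools. Sampled costs serve as a preconditioner, as in [9,10], inside an accelerated proximal method [11]. The closest work is that of Jin et al. [12], who showed how to reuse one sample across all proximal subproblems. Balancing their full and sampled queries already gives a cube root, and related exponents occur for matrix-vector queries [13]. We implement reuse by the random rounding of Saks and Zhou [14], and combine it with smoothing and pipelining.

The lower bound combines pointer chasing [15], extractors [16], an information direct sum [17], and the orthogonal blocks used for finite sums [18]. Its main point is that a typical pair of distant agents cannot save even one exchange unless the protocol reveals a constant fraction of their descriptions.

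**Organization:** Section 2 states the model. Section 3 develops the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound. Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Graph Theory and Notations

The network is a connected undirected graph with $m\ge2$ agents and diameter $D$. We write $\operatorname{avg}_i$ for $\frac1m\sum_{i=1}^m$, $\|\cdot\|$ for the Euclidean norm, $\delta_X$ for the indicator of $X$, and $\mathcal P_X$ for the projection onto $X$. Logarithms have base two, and $C,c$ denote positive absolute constants.

In each round of a *protocol*, every agent sends $B$ bits along each incident edge. Messages and outputs are arbitrary functions of the agent's data, the messages it has received, and shared random variables. The graph and all parameters are common knowledge. Local computation is not counted.

A network with $m\ge4$ has a *long bottleneck* if it contains disjoint sets $\mathcal I,\mathcal J$ of at least $m/4$ agents each, at distance $d\ge D/3$, such that each set is joined to its complement by at most two edges.

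Rings have this property. For every $3\le D\le m-1$, so does the tree formed from a path on $D-1$ vertices by attaching the other agents as leaves, as evenly as possible, to its two ends. Each set then consists of the leaves at one end and the nearest $\lceil(D-1)/4\rceil$ path vertices.

### 2.2. Decentralized Optimization Problem

We study the problem of [3], written as an average:

$$F^*=\min_{x\in\mathbb R^n}\ \operatorname{avg}_i\,(f_i(x)+g_i(x))\quad\text{s.t.}\quad A_ix=b_i,\ x\in\Omega_i,\quad i=1,\dots,m. \tag{1}$$

Put $h_i=g_i+\delta_{\{A_ix=b_i\}}+\delta_{\Omega_i}$, where $g_i$ may take the value $+\infty$.

**Assumption 1.** *Each $f_i$ is convex with a $\beta$-Lipschitz gradient, and each $h_i$ is proper, closed and convex. There are $x^*$ and $y_i^*\in\partial h_i(x^*)$ such that*

$$\operatorname{avg}_i(\nabla f_i(x^*)+y_i^*)=0,\qquad \|x^*\|\le R,\qquad \operatorname{avg}_i\big(\|\nabla f_i(x^*)\|+\|y_i^*\|\big)^2\le G^2 .$$

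**Assumption 2.** *(Short descriptions) All $h_i$ belong to a commonly known catalogue of at most $2^\ell$ functions. We put $\rho=\ell/B$.*

A catalogue is simply a data format, and the *description* of $h_i$ is its $\ell$-bit index. The smooth costs $f_i$ need not have short descriptions.

Local outputs $x_1,\dots,x_m$ with mean $\bar x$ form an *$\epsilon$-solution* if

$$\big|\operatorname{avg}_i(f_i+h_i)(x_i)-F^*\big|\le\epsilon,\qquad \big(\operatorname{avg}_i\|x_i-\bar x\|^2\big)^{1/2}\le\epsilon/G. \tag{2}$$

In particular, each output satisfies its own constraints exactly. Throughout, $N=GR/\epsilon\ge2$ and $\beta\epsilon\le G^2$. Define

$$\Psi(N)=\min\{DN,\ (\rho D^2N^2)^{1/3},\ \rho m\},\qquad \mathcal T=D+D\sqrt{\beta R^2/\epsilon}+\Psi(N).$$

## 3. Algorithm Development

Set $L=10G^2/\epsilon$ and replace $h_i$ by its Moreau envelope

$$\phi_i(x)=\min_z\Big\{h_i(z)+\frac L2\|z-x\|^2\Big\}.$$

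This function is convex, has an $L$-Lipschitz gradient, and is determined by the description of $h_i$. Let $f=\operatorname{avg}_if_i$, $\phi=\operatorname{avg}_i\phi_i$ and $\Phi=f+\phi$. We will minimize $\Phi$ to accuracy $\epsilon/10$ over $\mathbb B=\{\|x\|\le R\}$.

In the rest of this section and in Lemmas 2–4, we rescale so that $\mathbb B$ is the unit ball and the required accuracy is $1$. In these units, let $M\ge2$ satisfy

$$\beta+L\le M,\qquad \operatorname{avg}_i(\|\nabla f_i(x)\|+\|\nabla\phi_i(x)\|)\le M\quad\text{for }\|x\|\le4. \tag{3}$$

Fix a root and a breadth-first tree. We use two operations.

*Queries.* Let $\|y\|\le3$ and $0<\zeta\le1$. The root broadcasts $y$ with error at most $\zeta/(2M)$. Each agent evaluates its gradient, divides it by $m$, and rounds to a grid of width $\zeta/(2m\sqrt n)$. These grid vectors are added exactly on the way up. In $2D$ rounds, the root obtains $\nabla f(y)$ or $\nabla\phi(y)$ with error at most $\zeta$. The answer is a deterministic function of $y$, and $B\ge Cn\log(mnM/\zeta)$ suffices.

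*Collection.* The descriptions of any $S$ commonly known agents reach the root in $D+\rho S$ rounds. Split their bits into batches of size $B$, and send batch $j$ without waiting so that it arrives in round $D+j-1$. In each round, the depth of an edge determines the only batch that can use it.

With $s$ sampled costs, about $N/\sqrt s$ queries will suffice for the nonsmooth part. The total cost is then about $DN/\sqrt s+\rho s$, and minimizing over $s$ gives the cube root. This requires the same samples to serve in every outer iteration.

For an integer $s\ge1$, choose

$$\lambda=1+\beta+\frac{24L}s,\quad K=\lceil2\sqrt\lambda\,\rceil,\quad \Delta=\frac1{2500M^2\sqrt n},\quad \zeta=\frac{10^{-14}}{n^2M^6},\quad H=\Big\lceil\log\frac M\zeta\Big\rceil. \tag{4}$$

Note that $\lambda\le25M$, $K\le11M$ and $H=O(\log(nM))$.

---

**Algorithm 1** Accelerated Proximal Algorithm with Collected Descriptions

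**Initialization:** Draw lists $S_1,\dots,S_H$, each of $s$ independent uniform agents, and collect their descriptions at the root. Draw independent uniform shifts $u^1,\dots,u^K\in[0,1]^n$. Let $[z]_k$ be the point of $\Delta(\mathbb Z^n+u^k)$ nearest to $z$. Set $x^0=y^1=0$.

**For** $k=1,\dots,K$, the root does the following.

1. Query $a\approx\nabla f(y^k)$. Set $z^0=0$ and $\psi_k(x)=\langle a,x\rangle+\frac\lambda2\|x-y^k\|^2+\delta_{\mathbb B}(x)$.
2. For $j=1,\dots,H$, query $b\approx\nabla\phi(z^{j-1})$ and compute
$$z^j=\arg\min_x\Big\{\frac1s\sum_{i\in S_j}\big(\phi_i(x)-\langle\nabla\phi_i(z^{j-1}),x\rangle\big)+\langle b,x\rangle+\psi_k(x)\Big\}. \tag{5}$$
3. Set $x^k=\mathcal P_{\mathbb B}([z^H]_k)$ and $y^{k+1}=x^k+\frac{k-1}{k+2}(x^k-x^{k-1})$.

**Output:** The root broadcasts the integer index of the last grid point. Agent $i$ outputs $x_i=\operatorname{prox}_{h_i/L}(x^K)$.

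---

## 4. Convergence Analysis

We first justify the smoothing, in the original units.

**Lemma 1.** *Under Assumption 1, if $\Phi(x)\le\min_{\mathbb B}\Phi+\epsilon/10$, then the points $x_i=\operatorname{prox}_{h_i/L}(x)$ form an $\epsilon$-solution.*

**Proof.** Put $\tau^2=\operatorname{avg}_i\|x_i-x\|^2$ and define the nonnegative quantities

$$d_i(z)=f_i(z)-f_i(x^*)-\langle\nabla f_i(x^*),z-x^*\rangle,\qquad E=\operatorname{avg}_i\big(h_i(x_i)-h_i(x^*)-\langle y_i^*,x_i-x^*\rangle\big).$$

Since $\min_{\mathbb B}\Phi\le\Phi(x^*)\le F^*$, we have

$$\frac\epsilon{10}\ge\Phi(x)-F^*=\operatorname{avg}_id_i(x)+E+\operatorname{avg}_i\langle y_i^*,x_i-x\rangle+\frac L2\tau^2 .$$

The inner-product term is at least $-G\tau\ge-L\tau^2/4-\epsilon/10$. Hence

$$\operatorname{avg}_id_i(x)+E+L\tau^2/4\le\epsilon/5. \tag{6}$$

Thus $G\tau\le0.3\epsilon$, which gives the second part of (2). Next,

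$$\operatorname{avg}_i(f_i+h_i)(x_i)-F^*=\operatorname{avg}_id_i(x_i)+E+\operatorname{avg}_i\langle\nabla f_i(x^*)+y_i^*,x_i-x\rangle .$$

The last term has absolute value at most $G\tau$. Smoothness and $\|\nabla d_i\|^2\le2\beta d_i$ give $d_i(x_i)\le2d_i(x)+\beta\|x_i-x\|^2$. As $\beta\le L/2$, (6) shows that the first two terms have a sum in $[0,2\epsilon/5]$. $\square$

The next lemma uses the stability argument of [19] and the variance bound of [20].

**Lemma 2.** *Fix $\psi_k$ independently of the lists, with $\|y^k\|\le3$, and let $p$ minimize $P=\phi+\psi_k$. Then $\mathbb E\|z^H-p\|\le16\sqrt\zeta$.*

**Proof.** Write $\gamma(x)=P(x)-P(p)$. Condition on $z=z^{j-1}$, and write $z^+=z^j$. Put $q_i=\phi_i-\langle\nabla\phi_i(z),\cdot\rangle$, and let $q$ and $\hat q$ be its averages over all agents and over $S_j$.

Since $-\nabla\phi(p)\in\partial\psi_k(p)$, every $x\in\mathbb B$ satisfies

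$$\operatorname{avg}_i\|\nabla\phi_i(x)-\nabla\phi_i(p)\|^2\le2L\big(\phi(x)-\phi(p)-\langle\nabla\phi(p),x-p\rangle\big)\le2L\gamma(x).$$

Consequently,

$$\operatorname{avg}_i\|\nabla q_i(x)\|^2\le4L(\gamma(x)+\gamma(z)). \tag{7}$$

Replace the first entry $i$ of $S_j$ by an independent uniform agent $i'$, and let $z'$ be the resulting minimizer in (5). Define

$$\Gamma=q_i(z')-q_i(z^+)+q_{i'}(z^+)-q_{i'}(z'),\qquad W=\|\nabla q_i(z')\|+\|\nabla q_{i'}(z^+)\|.$$

Strong convexity of the two objectives gives $\lambda s\|z'-z^+\|^2\le\Gamma$, and convexity gives $\Gamma\le W\|z'-z^+\|$. Therefore $\Gamma\le W^2/(\lambda s)$.

By symmetry, $\mathbb E\Gamma=2\mathbb E(q-\hat q)(z^+)$. Moreover, $i$ is independent of $z'$, and $i'$ is independent of $z^+$. Using (7) and $\lambda s\ge24L$, we obtain

$$\mathbb E(q-\hat q)(z^+)\le\tfrac13\big(\mathbb E\gamma(z^+)+\gamma(z)\big).$$

Now compare the values of (5) at $z^+$ and $p$. We have $\mathbb E\hat q(p)=q(p)$ and $q+\langle b,\cdot\rangle+\psi_k=P+\langle b-\nabla\phi(z),\cdot\rangle$. Hence $\mathbb E\gamma(z^+)\le\mathbb E(q-\hat q)(z^+)+2\zeta$, and so

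$$\mathbb E\gamma(z^+)\le\tfrac12\gamma(z)+3\zeta .$$

By (3), $\gamma(0)\le3M+9\lambda/2\le116M$. Thus $\mathbb E\gamma(z^H)\le122\zeta$. Finally, $\|z^H-p\|^2\le2\gamma(z^H)$ because $\lambda\ge1$. $\square$

The *ideal run* is Algorithm 1 with $z^H$ replaced by the exact minimizer $p^k$ of $\phi+\psi_k$. It depends on the shifts but not on the lists.

**Lemma 3.** *The ideal run satisfies $\Phi(x^K)\le\min_{\mathbb B}\Phi+1$. This holds for any $\lambda\in[1+\beta,25M]$, with $K=\lceil2\sqrt\lambda\rceil$.*

**Proof.** Smoothness of $f$ and strong convexity of $\phi+\psi_k$ give, for $x\in\mathbb B$,

$$\Phi(p^k)+\tfrac\lambda2\|p^k-x\|^2\le\Phi(x)+\tfrac\lambda2\|y^k-x\|^2+2\zeta .$$

Since $\|x^k-p^k\|\le\sqrt n\Delta$, the same inequality holds with $x^k$ in place of $p^k$ if $2\zeta$ is replaced by $\xi=(M+2\lambda)\sqrt n\Delta+2\zeta$.

Let $x^\circ$ minimize $\Phi$ on $\mathbb B$. Put $e_k=\Phi(x^k)-\Phi(x^\circ)$, $\theta_k=2/(k+1)$, $v^0=0$ and $v^k=x^{k-1}+(x^k-x^{k-1})/\theta_k$. Then $y^k=(1-\theta_k)x^{k-1}+\theta_kv^{k-1}$. Taking $x=(1-\theta_k)x^{k-1}+\theta_kx^\circ$ yields

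$$\frac{e_k}{\theta_k^2}+\frac\lambda2\|v^k-x^\circ\|^2\le\frac{(1-\theta_k)e_{k-1}}{\theta_k^2}+\frac\lambda2\|v^{k-1}-x^\circ\|^2+\frac\xi{\theta_k^2}.$$

Since $\theta_1=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, summation gives $e_K\le2\lambda/(K+1)^2+K\xi$. By (4), both terms are at most $1/2$. $\square$

**Lemma 4.** *Let $f_i,\phi_i$ be any convex functions with $\beta$- and $L$-Lipschitz gradients that satisfy (3), with each $\phi_i$ described by $\ell$ bits. Let $B\ge Cn\log(mnM)$. In*

$$O\big(\log(nM)\,(D+D\sqrt\beta+\Psi(\sqrt L))\big)$$

*rounds, the agents can obtain a common $x\in\mathbb B$ such that $\Phi(x)\le\min_{\mathbb B}\Phi+1$ with probability at least $9/10$.*

**Proof.** For each $k$, apply the inner loop to the function $\psi_k$ of the ideal run. This function is independent of the lists, so Lemma 2 applies. The shift $u^k$ is independent of both $z^H$ and $p^k$. Hence

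$$\Pr\big([z^H]_k\ne[p^k]_k\big)\le\mathbb E\|z^H-p^k\|_1/\Delta\le16\sqrt{n\zeta}/\Delta .$$

By (4), the sum over $k$ is less than $1/10$. If none of these events occurs, induction shows that the actual run equals the ideal run. Lemma 3 then gives the accuracy.

Collection and queries take

$$O(H)\big(D+D\sqrt\beta+D\sqrt{L/s}+\rho s\big)$$

rounds. If $\rho\le D\sqrt L$, choose $s=\lceil(D\sqrt L/\rho)^{2/3}\rceil$ to obtain the middle term of $\Psi(\sqrt L)$. Otherwise, that term exceeds the first and is not needed.

For the first term, absorb $\phi_i$ into $f_i$ and take $\lambda=1+\beta+L$. For the third, collect all $m$ descriptions and take $\lambda=1+\beta$. In both cases the root can execute the ideal run directly. $\square$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $N\ge2$, $\beta\epsilon\le G^2$ and $B\ge Cn\log(mnN)$. On every connected network, there is a protocol that outputs an $\epsilon$-solution with probability at least $9/10$ in $O(\mathcal T\log(nN))$ rounds.*

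**Proof.** We have $x^*=\operatorname{prox}_{h_i/L}(x^*+y_i^*/L)$, so nonexpansiveness gives $\|\nabla\phi_i(x^*)\|\le\|y_i^*\|$. After rescaling, the constants $L$, $\beta$ and $G$ become $100N^2$, $10\beta R^2/\epsilon\le10N^2$ and $10N$. Thus (3) holds with $M=600N^2$. Apply Lemmas 4 and 1. $\square$

## 5. Lower Bound Analysis

We place $s$ independent feasibility problems across the bottleneck. Each requires many exchanges unless much of its description is revealed, and the bottleneck cannot carry that much for most of them.

Fix a network with a long bottleneck, a number $\rho>0$ and a number $T\ge0$ of rounds. In this section, $k=\lfloor T/d\rfloor$, and $s$ is an integer such that

$$1\le s\le m/4,\qquad \rho s\ge600kd. \tag{8}$$

Let $B=B(n)\to\infty$ with $B=o(n^2)$. "Large $n$" always refers to fixed values of the other parameters. Set

$$\ell=\lfloor\rho B\rfloor,\qquad \ell_0=\lfloor\ell/2\rfloor,\qquad \eta=\frac1{100(k+1)},\qquad w=4(k+1).$$

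Let $q$ be the least power of two with $q\ge\sqrt{\ell_0}/\eta$. The $Q=q^2$ elements of $\mathbb F_q^2$ are called *pointers*. For large $n$,

$$\ell_0\ge\rho B/3,\qquad \ell_0\ge4\log Q,\qquad s(k+2)wq\le n. \tag{9}$$

### 5.1. Construction of the Constraints

We first expand short strings into pointer tables. The proof is the usual probabilistic construction of an extractor [16].

**Lemma 5.** *There are maps $\pi_\sigma:\mathbb F_q^2\to\mathbb F_q^2$, indexed by $\sigma\in\{0,1\}^{\ell_0}$, with the following property. Suppose that $0\le\omega(\sigma)\le Q^{-2}$ and $\sum_\sigma\omega(\sigma)\le1$. Then $\nu(u,v)=\sum_{\sigma:\pi_\sigma(u)=v}\omega(\sigma)$ satisfies*

$$\frac1Q\sum_{(u,v):\,\nu(u,v)>2/Q}\nu(u,v)\le2\eta. \tag{10}$$

**Proof.** Choose all values $\pi_\sigma(u)$ independently and uniformly. Fix a set $S$ of $Q^2$ strings and a set $E$ of pointer pairs. For $\omega$ uniform on $S$, Hoeffding's inequality shows that

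$$\frac1Q\sum_{(u,v)\in E}\nu(u,v)\le\frac{|E|}{Q^2}+\eta \tag{11}$$

fails with probability at most $e^{-2\eta^2Q^3}$. There are at most $2^{(\ell_0+1)Q^2}\le2^{2\eta^2Q^3}$ choices of $(S,E)$. Hence some choice of the maps satisfies all these inequalities.

Every admissible $\omega$ is dominated by a convex combination of uniform distributions on sets of size $Q^2$, so it too satisfies (11). For $E=\{\nu>2/Q\}$, the term $|E|/Q^2$ is at most half of the left side. This proves (10). $\square$

Fix $W\subset\mathbb F_q$ with $|W|=w$. For a pointer $u=(u_1,u_2)$, let $e_u\in\mathbb R^{W\times\mathbb F_q}$ equal $w^{-1/2}$ on the line $\{(a,u_1+u_2a):a\in W\}$ and zero elsewhere. Distinct lines share at most one point, and each point lies on $q$ lines. Therefore

$$\|e_u\|=1,\qquad 0\le\langle e_u,e_v\rangle\le1/w\ \ (u\ne v),\qquad \sum_ue_u=\frac q{\sqrt w}\mathbf 1. \tag{12}$$

Given strings $\sigma_0,\sigma_1$ and a pointer $v_0$, write $\sigma_t=\sigma_{t\bmod2}$ and set $v_t=\pi_{\sigma_t}(v_{t-1})$ for $1\le t\le k+1$. A *block* is a variable $z=(z_0,\dots,z_{k+1})$ with $z_t\in\mathbb R^{wq}$. Consider the constraints

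$$0\le z_t\le\mathbf 1,\qquad \langle\mathbf 1,z_t\rangle=\sqrt w, \tag{13}$$

$$\langle e_{\pi_{\sigma_t}(u)},z_t\rangle\ge\langle e_u,z_{t-1}\rangle-1/w\quad\text{for all pointers }u. \tag{14}$$

Define polytopes $X^0,X^1$ as follows. Both impose (13) for all $t$. The set $X^1$ imposes (14) for odd $t$. The set $X^0$ imposes (14) for even $t\ge2$, together with $\langle e_{v_0},z_0\rangle=1$. Superscripts below are read modulo two.

**Lemma 6.** *The point $(e_{v_0},\dots,e_{v_{k+1}})$ belongs to $X^0\cap X^1$. For any $z^0\in X^0$ and $z^1\in X^1$, the list*

$$\mathcal L=\{u:\langle e_u,z^k_{k+1}\rangle>1/2\}$$

*has at most $2q$ elements. If $v_{k+1}\notin\mathcal L$, then $\|z^0-z^1\|\ge1/(4\sqrt{k+2})$.*

**Proof.** The stated point satisfies (13). In (14), its left side is $1$ when $u=v_{t-1}$. For every other $u$, (12) makes the left side nonnegative and the right side nonpositive.

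By (12) and (13), the numbers $\langle e_u,z^k_{k+1}\rangle$ are nonnegative and sum to $q$. This bounds $|\mathcal L|$.

Put $\alpha_t=\langle e_{v_t},z_t^{t+1}\rangle$ and $\gamma_t=\|z_t^0-z_t^1\|$. Then $\alpha_0\ge1-\gamma_0$. Applying (14) to $z^t$ gives $\alpha_t\ge\alpha_{t-1}-1/w-\gamma_t$. Hence

$$\alpha_{k+1}\ge\frac34-\sum_{t=0}^{k+1}\gamma_t\ge\frac34-\sqrt{k+2}\,\|z^0-z^1\| .$$

If $v_{k+1}\notin\mathcal L$, the left side is at most $1/2$. $\square$

Use $s$ blocks on disjoint coordinates, which is possible by (9). Choose all their strings and initial pointers independently and uniformly. Form $s\lfloor m/(4s)\rfloor\ge m/8$ disjoint pairs of agents in $\mathcal I\times\mathcal J$, and assign equally many pairs to each block.

In each pair, the agent in $\mathcal I$ receives $\sigma_1$ and constrains its block to $X^1$. The agent in $\mathcal J$ receives $(\sigma_0,v_0)$ and constrains it to $X^0$. All other agents are unconstrained.

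Scale the resulting sets by $R/\sqrt{s(k+2)}$ and call them $X_i\subset\mathbb R^n$. They have a common point of norm $R$. For large $n$, they come from a fixed catalogue of size at most $s(Q+1)2^{\ell_0}+1\le2^\ell$.

### 5.2. Communication Bound

**Lemma 7.** *Assume (8) and let $n$ be large. Every $T$-round protocol with outputs $x_i\in X_i$ satisfies, with probability at least $4/5$,*

$$\min_x\operatorname{avg}_i\|x_i-x\|\ge\frac R{64(k+2)\sqrt s}. \tag{15}$$

**Proof.** It suffices to treat deterministic protocols. We work with the unscaled sets until the last step.

*Step 1: two players.* One player holds all inputs in $\mathcal I$, and another holds all inputs in $\mathcal J$. Divide time into phases of $d$ rounds. In each phase, each player announces all bits that leave its set.

The state of $\mathcal I$ after round $t$ is determined by its inputs and the bits that left $\mathcal J$ by round $t-d+1$. The symmetric statement also holds. Thus each announcement depends only on the player's inputs and earlier phases. Each player's outputs depend only on its inputs and the transcript $\Pi$ of the first $k$ phases.

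This transcript has at most $4kdB$ bits. Since all strings are independent, their mutual informations with $\Pi$ satisfy

$$\sum_{\text{blocks}}\big(I(\sigma_0;\Pi)+I(\sigma_1;\Pi)\big)\le4kdB. \tag{16}$$

*Step 2: histories.* Fix a block. For $0\le t\le k$, let $\mathcal H_t$ consist of the first $t$ phases and $v_0,\dots,v_t$. Every item in this history is determined by earlier items and the input of one player. Hence the players' inputs remain independent given $\mathcal H_t$.

Let $\omega_t(\sigma)=\Pr(\sigma_{t+1}=\sigma\mid\mathcal H_t)$ if this probability is at most $Q^{-2}$, and let $\omega_t(\sigma)=0$ otherwise. Define $\nu_t$ from $\omega_t$ as in Lemma 5, and define the events

$$U_t=\{\omega_t(\sigma_{t+1})>0\},\qquad V_t=U_t\cap\{\nu_t(v_t,v_{t+1})\le2/Q\}.$$

Since $\Pr(U_t,\,v_{t+1}=v\mid\mathcal H_t)=\nu_t(v_t,v)$, we have

$$\Pr(V_t,\,v_{t+1}=v\mid\mathcal H_t)\le2/Q\quad\text{for every }v. \tag{17}$$

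*Step 3: the strings stay hidden.* Let $\sigma$ be either of the block's two strings. Let $p_t$ be the conditional probability of its realized value given $\mathcal H_t$, and put $Z_t=\ell_0+\log p_t$.

The expected increment of $Z_t$ given $(\sigma,\mathcal H_t)$ is a relative entropy, so $Z_t$ is a submartingale. Also, $\mathbb EZ_k=I(\sigma;\mathcal H_k)$ and $\mathbb E(Z_k)_-\le\mathbb E2^{-Z_k}\le1$. Doob's inequality gives

$$\Pr\Big(\max_tZ_t>\frac{\ell_0}2\Big)\le\frac2{\ell_0}\big(I(\sigma;\Pi)+(k+1)\log Q+1\big).$$

If $U_t$ fails, the string $\sigma_{t+1}$ has $Z_t>\ell_0-2\log Q\ge\ell_0/2$. By (8), (9) and (16), the average over blocks of $\Pr(\bigcup_tU_t^c)$ is therefore at most

$$\frac{8kdB}{s\ell_0}+o(1)\le0.04+o(1).$$

*Step 4: the next pointer stays hidden.* For $t\ge1$, condition on $\mathcal H_{t-1}$ and the phase-$t$ announcement of the owner of $\sigma_{t+1}$. The rest of $\mathcal H_t$ and the event $V_{t-1}$ then depend only on the other player's input. That input is independent of $\sigma_{t+1}$ and has the same law as it has given $\mathcal H_{t-1}$.

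In particular, $\nu_t$ is now fixed. Applying (17) at time $t-1$ and then (10), the conditional probability of $V_{t-1}\cap U_t\cap V_t^c$ is at most

$$\sum_u\frac2Q\sum_{v:\,\nu_t(u,v)>2/Q}\nu_t(u,v)\le4\eta .$$

Since $v_0$ is uniform and independent of $\sigma_1$, we likewise have $\Pr(U_0\cap V_0^c)\le2\eta$. Consider the first $t$ at which $V_t$ fails. It follows that the average over blocks of $\Pr(V_k^c)$ is at most

$$0.04+4\eta(k+1)+o(1)=0.08+o(1).$$

*Step 5: the outputs disagree.* Call a pair *lucky* if its outputs satisfy $v_{k+1}\in\mathcal L$ in Lemma 6. The list is determined by the player who does not own $\sigma_{k+1}$. Conditional independence and (17) give

$$\Pr(V_k\text{ holds and the pair is lucky})\le2q\cdot2/Q=o(1).$$

For large $n$, the expected fraction of lucky pairs is thus at most $1/10$. By Markov's inequality, with probability at least $4/5$ there are at least $m/16$ unlucky pairs. After scaling, the outputs of each such pair are at least $R/(4(k+2)\sqrt s)$ apart. The triangle inequality gives (15). $\square$

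**Theorem 2.** *Fix a network with a long bottleneck, $\rho>0$, and parameters with $N\ge1000$ and $\beta\epsilon\le G^2$. Let $B=B(n)\to\infty$ with $B=o(n^2)$. For all sufficiently large $n$, there is a catalogue with $\ell=\lfloor\rho B\rfloor$ for which the following holds. Every protocol that outputs an $\epsilon$-solution with probability at least $9/10$, on each instance satisfying Assumptions 1 and 2, uses $\Omega(\mathcal T)$ rounds. The implied constant is absolute.*

**Proof.** Put $\mathcal T_f=D\sqrt{\beta R^2/\epsilon}$ and $T=\lfloor c\max\{D,\Psi(N),\mathcal T_f\}\rfloor$, where $c<1/3$ is small. We show that $T$ rounds do not suffice. Since $cD<d$, one of the following cases applies.

*Case 1: $T<d$, or $d\le T\le c\Psi(N)$.* We claim that some $s$ satisfies (8) and

$$320(k+2)\sqrt s<N. \tag{18}$$

If $T<d$, then $k=0$ and $s=1$ works. Otherwise, take $s=\lceil600T/\rho\rceil$. Since $T\le c\rho m$, we have $s\le\lceil m/8\rceil\le m/4$. Moreover,

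$$(k+2)\sqrt s\le\frac{9T}D\Big(1+25\sqrt{T/\rho}\Big)\le(9c+225c^{3/2})N,$$

which proves (18) for small $c$.

Take $f_i=0$ and $h_i=\delta_{X_i}$. Assumption 1 holds with zero multipliers. Projecting each output onto $X_i$ does not change an $\epsilon$-solution. By Lemma 7 and (18), the left side of (15) exceeds $5R/N=5\epsilon/G$ with probability at least $4/5$. This contradicts (2).

*Case 2: $d\le T\le c\mathcal T_f$.* Construct the sets with $s=1$ and with $600T$ in place of $\rho$. Take $h_i=0$ and $f_i=\frac\beta2\operatorname{dist}(\cdot,X_i)^2$. This is allowed because Assumption 2 does not restrict $f_i$.

For an $\epsilon$-solution, the projected outputs satisfy

$$\operatorname{avg}_i\|\mathcal P_{X_i}(x_i)-\bar x\|\le\sqrt{2\epsilon/\beta}+\epsilon/G\le3RD/\mathcal T_f .$$

Since $k+2\le9c\mathcal T_f/D$, this contradicts Lemma 7 for small $c$. $\square$

## 6. Examples

The constrained quadratic program in [3] has local costs $x^\top E_ix+e_i^\top x+c_i\|x\|_1$, with $E_i$ diagonal, together with $r$ equations per agent and box constraints. Put the entire cost into $g_i$, so that $\beta=0$. Suppose that each coefficient occupies one word of at least $C\log(mnN)$ bits and that a message holds $n$ words. Then $\rho=O(r)$, and Theorem 1 gives

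$$O\Big(\big(D+r^{1/3}(DGR/\epsilon)^{2/3}\big)\log(nN)\Big)$$

rounds. The bound also covers singular $E_i\succeq0$, private weighted $\ell_1$ norms and $r$ private linear inequalities.

The same analysis applies to the standard classes of [5–7].

**Corollary 1.** *Let $f_i=0$, and let the $h_i$ be finite convex functions satisfying Assumption 2. Ask for a common output $x$ with*

$$\operatorname{avg}_ih_i(x)\le\min_{\|z\|\le R}\operatorname{avg}_ih_i(z)+\epsilon .$$

*Replace Assumption 1 and the definition of $N$ by one of the following.*

*(a) Each $h_i$ is $G$-Lipschitz, and $N=GR/\epsilon$.*

*(b) Each $\nabla h_i$ is $L$-Lipschitz, $\operatorname{avg}_i\|\nabla h_i(0)\|\le LR$, and $N=\sqrt{LR^2/\epsilon}$.*

*(c) In addition to (b), each $h_i$ is $\mu$-strongly convex and $\epsilon=\mu R^2/8$, so that $N=\sqrt{8L/\mu}$.*

*Then Theorems 1 and 2 hold, under their remaining hypotheses, with $\mathcal T=D+\Psi(N)$.*

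**Proof.** In (a), the envelopes with parameter $G^2/\epsilon$ satisfy $0\le h_i-\phi_i\le\epsilon/2$. In (b) and (c), take $\phi_i=h_i$. Lemma 4, applied with accuracy $\epsilon/2$ and $M=O(N^2)$, gives the upper bounds.

For the lower bounds, take the sets from Case 1 above and put $d_i=\operatorname{dist}(\cdot,X_i)$. Use the costs

$$Gd_i,\qquad \frac L2d_i^2,\qquad \frac{L-\mu}2d_i^2+\frac\mu2\|\cdot\|^2,$$

respectively. The optimal values are $0$, $0$ and at most $4\epsilon$. In each case, a correct output has $\operatorname{avg}_id_i(x)\le5R/N$. The local projections $\mathcal P_{X_i}(x)$ then contradict (15) and (18). $\square$

## 7. Conclusions

We have determined, up to one logarithm, the worst-case round complexity of high-dimensional constrained composite optimization when local nonsmooth data fit into $\rho$ messages. The classical term $DN$ is correct when $\rho\ge DN$. For shorter descriptions it becomes $(\rho D^2N^2)^{1/3}$, until collecting every description is cheaper.

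The results have three limitations. First, the algorithm uses a root and global parameters, and it discloses the data of the sampled agents. Second, the lower bound concerns a worst-case catalogue; we have not proved it for the particular format of a few explicit equations and a box. Third, networks without a long bottleneck can be easier. Determining the complexity for that format and for those networks, and removing the logarithm, remain open.
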